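# A Sample Size Threshold for Stochastic Conjugate Gradient Approximation of Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** -- The stochastic conjugate gradient methods of Jiang and Wilford take one step for each new set of $N$ samples. Let there be $M$ basis functions, with a covariance matrix of condition number $\kappa$. We construct a noise-free Gaussian example in which these methods need $\Omega(\kappa)$ iterations to halve the error, as steepest descent does, whenever $CM\le N\le M\kappa/C$ and $M\ge C\ln\kappa$. This holds with high probability for every reset strategy that never lets a step increase the sample error. For the Fletcher–Reeves form of the method, the order $M\kappa$ is sharp. For every Gaussian basis and every target in its span, $N\ge CM\kappa$ samples halve the error in $O(\sqrt\kappa)$ iterations with probability 0.9. The upper bound rests on three conserved quantities of the iteration, and it extends to non-Gaussian sampling.

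## 1. Introduction

We study least squares approximation of a function that is known only through random samples. Jiang and Wilford [1] proposed stochastic conjugate gradient (SCG) methods for this problem, with the predistortion of power amplifiers as the application. Their methods never form the covariance matrix. Each iteration captures $N$ new samples and makes one conjugate gradient (CG) step in the inner product which those samples define.

The analysis in [1] counts only the progress made at resets. It therefore leads to the steepest descent factor $1-1/\kappa$, where $\kappa$ is the condition number of the covariance matrix. The authors regard this factor as pessimistic. We ask when it can be replaced by the factor $1-c/\sqrt\kappa$ of classical CG [2].

Perturbations of CG have been studied extensively for a fixed matrix. Rounding errors are treated in [3,4] and inexact matrix-vector products in [5]. These works update the residual recursively, whereas SCG recomputes it from new data. In [6], an adversary who changes the preconditioner at every step is shown to reduce CG to the steepest descent rate.

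For random sampling, the closest results concern momentum methods with fixed parameters. The heavy ball method can fail to accelerate with one sample per step [7]. It does accelerate for large sample sets when its parameters are tuned to the spectrum [8,9], and [9] also gives lower bounds for orthogonally invariant data. Another tuned method accelerates even with single samples [10]. These analyses use the linearity of the iteration. In SCG, both coefficients are nonlinear functions of the current samples.

This paper makes two contributions. The first is an example with two distinct eigenvalues, which exact CG solves in two steps. Independent sampling limits SCG to the steepest descent rate on this example for $N$ up to a constant multiple of $M\kappa$, under every reset strategy that keeps the sample error from increasing. At the upper end of this range, the sample inner products already have relative accuracy $O(\kappa^{-1/2})$.

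The second is a matching upper bound for the Fletcher–Reeves form, which is the one used for predistortion in [1]. If the target is in the span of the basis, independent and unbiased inner products of relative accuracy $c\kappa^{-1/2}$ suffice to halve the error in $O(\sqrt\kappa)$ iterations with probability 0.9. The method needs no spectral information for this. We know of no earlier accelerated bound for it.

Section 2 recalls the algorithms, and Section 3 states the results. Section 4 translates the assumptions into sample sizes, and Section 5 concludes. The proofs are collected in the Appendix.

## 2. The stochastic conjugate gradient methods

Let $\rho$ be a probability density on $[0,1]$, and let $\langle u,v\rangle=\int_0^1\rho uv\,dx$. Let $g,\phi_0,\dots,\phi_{M-1}$ be real and square integrable, with the $\phi_j$ linearly independent and $M\ge2$. The covariance matrix is $A=(\langle\phi_i,\phi_j\rangle)$, and $\kappa=\mathrm{cond}(A)$. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $C,c$ are positive absolute constants which may change from line to line.

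**Problem 1.** Find the minimizer $\bar u$ of $J(u)=\langle g-u,g-u\rangle$ over $\mathbf V=\mathrm{span}\{\phi_0,\dots,\phi_{M-1}\}$.

The error is measured by $H(u)=\langle u-\bar u,u-\bar u\rangle$. At iteration $k$, new samples $x_1,\dots,x_N$ define
$$\langle u,v\rangle_k=\frac1N\sum_{n=1}^Nu(x_n)v(x_n),\qquad J_k(u)=\langle g-u,g-u\rangle_k,\qquad A_k=(\langle\phi_i,\phi_j\rangle_k).$$
We call $J_k$ the sample error, and we put $W_k=A^{-1/2}A_kA^{-1/2}$. Starting from $u^0\in\mathbf V$, the methods compute
$$\gamma^k_j=\langle\phi_j,g-u^{k-1}\rangle_k,\quad r^k=\sum_j\gamma_j^k\phi_j,\quad v^k=r^k+\beta_kv^{k-1},\quad u^k=u^{k-1}+\alpha_kv^k. \tag{2.1}$$
We write $H_k=H(u^k)$. There are three choices of coefficients.

| Algorithm | $\beta_k$ | $\alpha_k$ |
|---|---|---|
| SCG | $-\langle r^k,v^{k-1}\rangle_k/\langle v^{k-1},v^{k-1}\rangle_k$ | $\lvert\gamma^k\rvert^2/\langle v^k,v^k\rangle_k$ |
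| SCG_LS | as in SCG | $\langle v^k,g-u^{k-1}\rangle_k/\langle v^k,v^k\rangle_k$ |
| SCG_MUL | $\lvert\gamma^k\rvert^2/\lvert\gamma^{k-1}\rvert^2$ | as in SCG |

SCG is given by (2.14)–(2.21) of [1]. SCG_LS uses the exact line search which is assumed in the Appendix of [1]. SCG_MUL is the Fletcher–Reeves recurrence of [1, Section 5], read with all sample sums divided by $N$ and with the residual norm also updated at resets. We omit the tolerance tests of [1].

A *reset* sets $\beta_k=0$, and the first iteration is always a reset. A reset strategy may depend on all samples seen so far, including the current ones. Unlike [1], we do not require a reset in every $M$ iterations.

A *descent strategy* is a reset strategy for which $J_k(u^k)\le J_k(u^{k-1})$ for all $k$. A reset step always satisfies this inequality. Hence the following *safeguard* is a descent strategy: reset whenever the step would otherwise be undefined or would increase $J_k$. For SCG_LS, every strategy is a descent strategy.

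## 3. The convergence analysis

### 3.1 The lower bound

We call the basis *Gaussian* if $(\phi_j(x))_j$ is a centered Gaussian vector when $x$ has density $\rho$. For such a basis, all samples are taken independently from $\rho$.

**Example 1.** Let $\rho=1$, and let $\psi_0,\dots,\psi_{M-1}$ be functions which are independent standard normal variables on $[0,1]$. They can be built from disjoint sets of binary digits. Put $\delta=\sqrt{M/N}$ and
$$\phi_0=\kappa^{-1/2}\psi_0,\qquad\phi_j=\psi_j\ \ (j\ge1),\qquad g=\psi_0+\delta\psi_1,\qquad u^0=0.$$
Then $g\in\mathbf V$ and $A=\mathrm{diag}(1/\kappa,1,\dots,1)$.

**Theorem 1.** There is an absolute constant $C_0$ such that the following hold in Example 1 whenever $C_0M\le N\le M\kappa/C_0$ and $n\ge1$.

1) Let SCG, SCG_LS or SCG_MUL be run with any descent strategy. With probability at least $1-Cne^{-cM}$,
$$H_k\ge0.9\,(1-C/\kappa)^kH_0\quad\text{for all }k\le n. \tag{3.1}$$

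2) Let SCG_MUL be run with no reset after the first iteration. With probability at least $1-Cne^{-cM/\kappa}$,
$$0.9H_0\le H_1<H_2<\dots<H_n. \tag{3.2}$$

By the first part, halving the error takes $\Omega(\kappa)$ iterations with high probability as soon as $M\ge C\ln\kappa$. The second part shows that removing the resets from SCG_MUL does not help in high dimension. For example, if $M\ge\kappa^2$ and $M$ is large, the error grows at every step after the first during an initial cycle of length $M$.

### 3.2 The upper bound

We now return to a general basis and a general $g$. Let $\zeta^k_j=\langle\phi_j,g-\bar u\rangle_k$.

**Assumptions**

1) The sample sets are independent and identically distributed. Samples within one set may be dependent.

2) $\mathbf E(A_k)=A$ and $\mathbf E(\zeta^k)=0$.

3) $\mathbf E\|W_k-I\|^2\le\sigma^2$ and $\mathbf E|A^{-1/2}\zeta^k|^2\le\tau^2$.

If $g\in\mathbf V$, we can take $\tau=0$. Otherwise an error floor must be allowed. For instance, when $\mathbf V$ consists of the constants, $u^k$ is the mean of $g$ over the $k$th sample set. Thus the convergence asserted in [1, Theorem 1] cannot hold for general $g$, and we do not use that theorem.

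Multiplying all $\phi_j$ by one constant does not change the iterates, so we assume $\|A\|=1$. Let $e^k$ and $d^k$ be the coefficient vectors of $\bar u-u^k$ and $v^k/|\gamma^k|^2$, with $d^0=0$. Without resets, SCG_MUL becomes
$$\gamma^k=A_ke^{k-1}+\zeta^k,\qquad d^k=d^{k-1}+\frac{\gamma^k}{|\gamma^k|^2},\qquad e^k=e^{k-1}-\frac{d^k}{(d^k)^TA_kd^k}. \tag{3.3}$$
For any pair of vectors $(e,d)$, define
$$H=e^TAe,\quad G=|Ae|^2,\quad P=|d|^2,\quad D=d^TAd,\quad m_j=d^TA^je,$$
$$Q^\pm(e,d)=\Big(2m_1\pm1,\ \ GD\pm m_2,\ \ \kappa^{-1}\big[HP-(2m_1\pm1)m_0\big]\Big). \tag{3.4}$$
We write $G_k$, $P_k$, $Q_k$ for the values of $G$, $P$, $Q^+$ at $(e^k,d^k)$. In particular, $Q_0=(1,0,0)$.

**Lemma 1.** Whenever the denominators are nonzero,
$$Q^-(e,\,d+Ae/G)=Q^+(e,d),\qquad Q^+(e-d/D,\,d)=Q^-(e,d). \tag{3.5}$$
If $|Q^\pm(e,d)-Q_0|\le1/2$ for one of the signs, then
$$GD\le4,\qquad HP\le4\kappa,\qquad|m_2|\le2,\qquad|m_0|\le2\kappa. \tag{3.6}$$

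Along an exact CG run, the relation $Q^-=Q_0$ follows from identities of Hestenes and Stiefel [2]. The usefulness of such local identities under perturbation is emphasized in [4]. What we need is that (3.5) holds for *every* pair $(e,d)$, so that a sampling error in $Q_k$ is carried along without being amplified. The next lemma shows that these errors have mean zero to first order. Let
$$t_k=\big(\|W_k-I\|\sqrt{H_{k-1}}+|A^{-1/2}\zeta^k|\big)\big/\sqrt{G_{k-1}}.$$

**Lemma 2.** There is an absolute constant $c_1>0$ with the following property. Under the Assumptions, suppose that $H_{k-1}>0$ and $|Q_{k-1}-Q_0|\le1/4$ in (3.3). Then there is a random vector $\mu_k$, with mean zero given the earlier sample sets and with $|\mu_k|\le Ct_k$, such that $t_k\le c_1$ implies
$$|Q_k-Q_{k-1}-\mu_k|\le Ct_k^2, \tag{3.7}$$
$$H_{k-1}-H_k\ge cG_{k-1},\quad P_k-P_{k-1}\ge\frac c{G_{k-1}},\quad H_{k-1}P_k\le4\kappa,\quad J_k(u^k)<J_k(u^{k-1}). \tag{3.8}$$

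The inequalities (3.8) give the CG rate without Chebyshev polynomials. Tracking $P_k$ is a device from Zoutendijk's analysis of the Fletcher–Reeves method [11]. A different polynomial-free proof for exact CG is given in [12].

**Theorem 2.** Let the Assumptions hold, let $0<\varepsilon<H_0$, and put $\ell=1+\ln(H_0/\varepsilon)$. Run SCG_MUL from any $u^0\in\mathbf V$, either with no reset after the first iteration or with the safeguard alone. With probability at least
$$1-C\,(\sigma^2+\tau^2/\varepsilon)\,\kappa\,\ell, \tag{3.9}$$
there is an index $T\le C\sqrt\kappa\,\ell$ such that $H_0>H_1>\dots>H_T$ and $H_T\le\varepsilon$.

When $g\in\mathbf V$ and $\kappa$ is known, periodic resets give convergence for all time at a fixed sample size.

**Theorem 3.** There are absolute constants $C_2,c_2>0$ with the following property. Let the Assumptions hold with $g\in\mathbf V$ and $\sigma^2\kappa\le c_2$, and suppose also that $\mathbf E\ln\mathrm{cond}(W_k)\le\sigma$. Run SCG_MUL with the safeguard and with scheduled resets at iterations $1,n_0+1,2n_0+1,\dots$, where $n_0=\lceil C_2\sqrt\kappa\rceil$. Keep the iterate fixed if it reaches $\bar u$. Then, almost surely,
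$$\limsup_{k\to\infty}H_k^{1/k}\le1-c/\sqrt\kappa.$$

## 4. Implementation considerations

### 4.1 Gaussian basis functions

We use the following fact [13, Theorem II.13].

**(G)** The singular values of an $n\times m$ standard Gaussian matrix, $n\ge m$, all lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

For a Gaussian basis with $N\ge10M$, this gives $\mathbf E\|W_k-I\|^2\le CM/N$. By [14, Proposition A.3],
$$\Pr\big(\|W_k^{-1}\|\ge t^2\big)\le\Big(\frac{eN}{(N-M+1)t}\Big)^{N-M+1},$$
so $\mathbf E\|W_k^{-1}\|^2\le C$. Also $\ln\mathrm{cond}(W)\le\|W-I\|(1+\|W^{-1}\|)$. By the Cauchy–Schwarz inequality, we may take $\sigma=C\sqrt{M/N}$ in Theorems 2 and 3.

Now let $M\ge C\ln\kappa$. Consider the number of iterations that SCG_MUL with the safeguard needs to halve the error with probability 0.9, in the worst case over Gaussian bases and $g\in\mathbf V$. By Theorems 1 and 2, this number is
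$$\Omega(\kappa)\ \text{ if }\ CM\le N\le M\kappa/C,\qquad\qquad O(\sqrt\kappa)\ \text{ if }\ N\ge CM\kappa.$$
Thus a constant factor in the sample size changes the iteration count by a factor of order at least $\sqrt\kappa$.

### 4.2 Bounded basis functions

Let $K=\sup_x\phi(x)^TA^{-1}\phi(x)$, where $\phi=(\phi_j)_j$, and let the samples be independent with density $\rho$. We can take $\tau^2=KJ(\bar u)/N$. The matrix $W_k-I$ is a sum of independent centered matrices of norm at most $K/N$, and its matrix variance is at most $K/N$. The matrix Bernstein inequality [15, (6.1.6)] then allows $\sigma^2=CK\ln(2M)/N$ for $N\ge K\ln(2M)$. Hence the conclusion of Theorem 2 holds with probability 0.9 if
$$N\ge CK\kappa\,\ell\,\big(\ln(2M)+J(\bar u)/\varepsilon\big).$$
This covers polynomial bases. Since $K$ depends only on $\mathbf V$ and $\rho$, the orthogonalization recommended in [1] lowers this sample size as well as the iteration count.

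### 4.3 Complex and multivariate functions

Theorems 2 and 3 do not use the domain of the functions. The coefficients of SCG_MUL are real, so complex functions are covered by identifying $\mathbb C^M$ with $\mathbb R^{2M}$. Both theorems therefore apply to the memory polynomials of [1, Problem 2] when the sample sets satisfy their hypotheses.

## 5. Conclusions

Under descent strategies, the steepest descent factor cannot be improved for any of the three algorithms over exponentially many iterations in $M$, apart from constants, when $CM\le N\le M\kappa/C$. For SCG_MUL with a Gaussian basis and $g\in\mathbf V$, a sample size $CM\kappa$ gives the CG rate.

We have not proved the upper bound for SCG or SCG_LS. Apart from the second part of Theorem 1, the lower bound does not cover strategies which allow the sample error to increase.

## Appendix

**Proof of Theorem 1.**

Let $C_0=\eta^{-2}$, where $\eta>0$ is a sufficiently small absolute constant. Then
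$$\delta\le\eta,\qquad1/(\kappa\delta^2)\le\eta. \tag{A.1}$$
Constants in $O(\cdot)$ do not depend on $\eta$, while those in probability bounds may. We may assume that $M$ is large in part 1 and that $M/\kappa$ is large in part 2, since otherwise the claims are empty.

*A scalar recursion.* After an iteration, write
$$g-u=s\Big(\psi_0+\delta\sum_{j\ge1}y_j\psi_j\Big),\qquad v=s\Big(\frac p\kappa\psi_0+\delta\sum_{j\ge1}w_j\psi_j\Big),\qquad|\gamma|^2=\delta^2s^2\omega.$$
Put $Y=|y|^2$, $V=|w|^2$ and $X=-y\cdot w$. Initially $s=Y=1$, $p=0$ and $w=0$. Call a state *regular* if it is the initial state, or if $Y,V,\omega,|p|\le R$ and $V,\omega\ge1/2$. Here $R$ is an absolute constant, fixed below independently of $\eta$. Primes denote values after the next iteration.

Let $W$ be the next sample covariance matrix of the $\psi_j$, and let $\xi=\delta^{-1}(W_{j0})_{j\ge1}$. Given the past and the sampled values of $\psi_0$, the entries of $\xi$ are independent centered normal variables of variance $W_{00}/M$. By (G) and Gaussian tail bounds, except with conditional probability $Ce^{-cM}$,
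$$\|W-I\|\le5\delta,\qquad|\xi|^2=1+O(\eta),\qquad|\xi\cdot y|\le\eta|y|,\qquad|\xi\cdot w|\le\eta|w|. \tag{A.2}$$
By a union bound, we may assume (A.2) at each of the first $n$ iterations.

Consider a step from a regular state. The residual has the same form as $v$, with $p$ replaced by $1+O(\eta)$ and $w$ replaced by
$$z=y+\xi+O(\eta).$$
Take two functions of this form, with bounded parameters $(p_1,w_1)$ and $(p_2,w_2)$. By (A.1) and (A.2), their sample inner product is $\delta^2s^2(w_1\cdot w_2+O(\eta))$. The sample inner product of the first with $g-u$ is $\delta^2s^2(w_1\cdot z+O(\eta))$.

Substitute these facts into (2.1). Up to errors $O(\eta)$, we get $w'=z+\beta w$, $y'=y-\alpha w'$, and
$$\begin{aligned}
\omega'&=Y+1,&V'&=\omega'-2\beta X+\beta^2V,&L&=\omega'-\beta X,\\
p'&=1+\beta p,&Y'&=Y-2\alpha(L-1)+\alpha^2V',&X'&=1+\alpha V'-L.
\end{aligned} \tag{A.3}$$
Here $L$ stands for $w'\cdot z$. Up to the same errors, the coefficients are as follows.

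- $\beta$ is $0$ at a reset. Otherwise it is $X/V$ for SCG and SCG_LS, and $\omega'/\omega$ for SCG_MUL.
- $\alpha$ is $L/V'$ for SCG_LS, and $\omega'/V'$ for the other two algorithms.

Since $X^2\le YV$, the expression for $V'$ in (A.3) is at least 1. Hence $\alpha$, $\beta$ and $p'$ are $O(1)$, and
$$s'/s=1+O(1/\kappa). \tag{A.4}$$
This also justifies absorbing the change of normalization from $s$ to $s'$ into the errors in (A.3).

We have $H_k\ge s_k^2$ and $H_0=1+\delta^2$. Therefore (3.1) follows from (A.4) once we show that all states are regular.

*Algorithm SCG_LS.* With or without a reset, (A.3) gives $V'=L$, $\alpha=1$, $X'=1$ and $Y'=1+\beta X$. Put $\beta_0=0$. Up to $O(\eta)$,
$$Y_k=1+\beta_k,\qquad V_k=2+\beta_{k-1}-\beta_k,\qquad\beta_{k+1}=0\ \text{ or }\ 1/V_k.$$
Suppose that $0\le\beta_j\le3/4$ for $j\le k$. Then
$$\beta_k\le\frac1{2-\beta_{k-1}}+O(\eta)\le\frac12+\beta_{k-1}+O(\eta).$$
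It follows that $V_k\ge3/2-O(\eta)$, and so $0\le\beta_{k+1}\le3/4$. The same induction gives $|p_k|\le5$. All states are thus regular if $R\ge5$.

*Cycles.* For the other two algorithms, $\alpha>0$ and
$$J_k(u^{k-1})-J_k(u^k)=\alpha\delta^2s^2\,(h+O(\eta)),\qquad h=2L-\omega'.$$
A cycle consists of a reset and the steps before the next reset. Suppose that a cycle starts with $1/2\le Y\le R_0$, where $R_0=4$ for SCG_MUL and $R_0=17$ for SCG. Compare its first six steps with the *exact* recursion (A.3), started from the same $Y$.

The exact recursion is realized by vectors $z=y+\xi$ with $\xi$ a unit vector orthogonal to $y$ and $w$. It therefore preserves $X^2\le YV$, and its denominators are at least 1. Its first six states are bounded by an absolute constant, and we take $R$ to exceed this constant by at least 1. The actual states are then regular and within $O(\eta)$ of the exact ones.

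A descent strategy cannot take a step for which the exact value of $h$ is below $-0.1$. We show that the exact recursion reaches such a step within six steps, and that $1\le Y\le R_0-0.1$ after each earlier step. The next cycle then also starts with $1/2\le Y\le R_0$, and part 1 follows by induction on the cycles.

*Algorithm SCG_MUL.* After the first step, $Y=X=1$ and $V=\omega\in[3/2,5]$. The second step has $\beta=2/\omega\in[2/5,4/3]$, and it produces
$$\omega=V=2,\qquad Y=1+2\beta\le11/3,\qquad X=1+\beta. \tag{A.5}$$
The third step would have $\omega'=2+2\beta$ and conjugation coefficient $1+\beta$. This gives $h=-2\beta(1+\beta)<-1$.

*Algorithm SCG.* Index the steps of the cycle by $j$. Put $\pi_1=0$ and $\pi_j=X_{j-1}^2/V_{j-1}$ for $j\ge2$. Then (A.3) gives
$$V_j=\omega_j-\pi_j,\quad h_j=V_j-\pi_j,\quad\alpha_j=1+\pi_j/V_j,\quad X_j=1+\pi_j,\quad Y_j+1=\alpha_j(2+\pi_j).$$
Consequently,
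$$V_{j+1}=2+\pi_j-\frac1{V_j},\qquad h_{j+1}=h_j-\frac{1+(1-h_j)^2}{V_j}. \tag{A.6}$$
We have $V_2=2-\pi_2\le2$. Also $V_3\le2$, because $\pi_2(2-\pi_2)\le1$. As long as $h_j\ge-0.1$, we have $\pi_j\le V_j+0.1$, which gives $V_4\le3.6$ and $V_5\le5.7$.

When $V_j\le2$, (A.6) yields $h_{j+1}\le1-(2-h_j)^2/2$. Hence $h_3\le1$ and $h_4\le1/2$. The expression for $h_{j+1}$ increases with $V_j$, and with $h_j$ for $h_j\le1$. So, unless an earlier value is below $-0.1$, we get $h_5\le0.16$ and $h_6<-0.1$.

Before the first value below $-0.1$, we have $1\le\alpha_j\le2.1$ and $0\le\pi_j\le5.8$. Thus $1\le Y_j\le16$. This proves part 1.

*Part 2.* Let $a$ and $b$ be the coordinates of $g-u$ and $v/|\gamma|^2$ in the basis $\psi$. Put $\mathcal E=W-I$, $\Omega=Wa\cdot AWa$ and $\chi=a\cdot b$. One step is
$$b'=b+AWa/\Omega,\qquad a'=a-b'/(b'\cdot Wb').$$
It follows that
$$\chi'-\chi=-\frac{AWa\cdot\mathcal Ea}{\Omega}+\frac{b'\cdot\mathcal Eb'}{b'\cdot Wb'},\qquad|a'|^2-|a|^2=-\frac{2\chi'+1+O(\eta)}{b'\cdot Wb'}. \tag{A.7}$$
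The error therefore increases whenever $\chi'\le-0.9$.

In a regular state after a step, $\chi=-X/\omega+O(\eta)$. Since $Y=1$ initially, (A.5) holds with $\beta=1$, and the third step gives $X=5$, $\omega=4$. Hence $\chi_2=-1+O(\eta)$ and $\chi_3=-5/4+O(\eta)$. Also $H_1\ge0.9H_0$ by (A.4). It remains to prove that $\chi\le-1.2$ implies $\chi'<\chi$, except with conditional probability $Ce^{-cM/\kappa}$.

The step commutes with the scaling $(a,b)\mapsto(ta,b/t)$, so let $|a|=1$. Choose a three-dimensional space $U$ containing $a$, $b$ and the first coordinate vector. Then $A$ maps $U$ into itself and is the identity on $U^\perp$. Partition $\mathcal E$ according to $U\oplus U^\perp$. We claim that, with the required probability,
$$\|\mathcal E_{11}\|=O(\eta\delta^2),\quad\|\mathcal E_{21}^T\mathcal E_{21}-\delta^2I\|=O(\eta\delta^2),\quad\|\mathcal E_{21}^T\mathcal E_{22}\mathcal E_{21}\|=O(\delta^4). \tag{A.8}$$

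To see this, write $W=\Gamma^T\Gamma/N$, where $\Gamma=[\Gamma_1,\Gamma_2]$ is standard Gaussian. Note that $N\delta^4\ge M/\kappa$. The first bound is (G) for $\Gamma_1$, with $t=\eta\delta^2\sqrt N$.

Next write $\Gamma_1=SB$, where $S$ has three orthonormal columns. The $3\times(M-3)$ matrix $Z=S^T\Gamma_2$ is standard Gaussian, and $\mathcal E_{21}=Z^TB/N$. The second bound follows from (G) for $Z^T$ and from $B^TB=N(I+\mathcal E_{11})$.

Finally, $\Gamma_2^T\Gamma_2=Z^TZ+\tilde\Gamma^T\tilde\Gamma$, where $\tilde\Gamma$ is standard Gaussian with $N-3$ rows and is independent of $(\Gamma_1,Z)$. We have $\|Z^TZ\|/N=O(\delta^2)$. Apply (G) to the restriction of $\tilde\Gamma$ to the range of $\mathcal E_{21}$, with $t=\delta^2\sqrt N$. This shows that the compression of $\mathcal E_{22}$ to that range has norm $O(\delta^2)$, which gives the third bound.

Now $b'=b_U+\mathcal E_{21}a/\Omega$ with $b_U\in U$. By (A.8),
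$$AWa\cdot\mathcal Ea=\delta^2(1+O(\eta)).$$
Hence $a\cdot b_U=\chi+1-AWa\cdot\mathcal Ea/\Omega\le-0.2$, and so $|b_U|\ge0.2$. Expand $b'\cdot\mathcal Eb'$ using (A.8), and discard the negative term $2\delta^2\,a\cdot b_U/\Omega$. Since $\delta\le\eta$, we obtain
$$b'\cdot\mathcal Eb'\le O(\eta\delta^2)\Big(|b_U|^2+\frac{|b_U|}\Omega+\frac\delta{\Omega^2}\Big).$$
On the other hand,
$$b'\cdot Wb'\ge\frac12\Big(|b_U|^2+\frac{\delta^2}{\Omega^2}\Big)\ge\max\Big\{\frac{|b_U|^2}2,\ \frac{\delta|b_U|}\Omega\Big\}.$$
As $\Omega\le2$ and $|b_U|\ge0.2$, the ratio is at most $O(\eta\delta^2/\Omega)$. By (A.7), $\chi'-\chi\le-(1-O(\eta))\delta^2/\Omega<0$. A union bound over the iterations completes the proof. ∎

**Proof of Lemma 1.**

Use hats for values at $(e,\hat d)$, where $\hat d=d+Ae/G$. Expansion gives
$$\hat m_1=m_1+1,\quad\hat m_0=m_0+\frac HG,\quad\hat P=P+\frac{2m_1+1}G,\quad G\hat D=GD+m_2+\hat m_2.$$
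These prove the first identity in (3.5).

For the second, we allow an inexact step $e'=e-(1+\theta)d/D$. At $(e',d)$, the quantities $m_0$, $m_1$, $m_2$ are reduced by $1+\theta$ times $P/D$, $1$, $|Ad|^2/D$, respectively. Moreover,
$$H'=H-\frac{(1+\theta)(2m_1-1-\theta)}D,\qquad G'D=GD-2(1+\theta)m_2+(1+\theta)^2\frac{|Ad|^2}D. \tag{A.9}$$
Substitution into (3.4) yields
$$Q^+(e',d)-Q^-(e,d)=\theta F(d)+\theta^2\Big(0,\ \frac{|Ad|^2}D,\ -\frac P{\kappa D}\Big), \tag{A.10}$$
where
$$F(d)=\Big(-2,\ \ \frac{|Ad|^2}D-2m_2,\ \ \frac{2m_0}\kappa-\frac P{\kappa D}\Big).$$
The case $\theta=0$ is the second identity.

The spectrum of $A$ lies in $[1/\kappa,1]$, so $|m_2|\le\sqrt{GD}$ and $|m_0|\le\sqrt{\kappa HP}$. If $|Q^\pm-Q_0|\le1/2$, then
$$GD\le\tfrac12+\sqrt{GD},\qquad HP/\kappa\le\tfrac12+\tfrac32\sqrt{HP/\kappa}.$$
These inequalities imply (3.6). ∎

**Proof of Lemma 2.**

Write $(e,d)$ and $(e',d')$ for the states before and after the iteration. Put $t=t_k$, $\nu=\|W_k-I\|$ and $\xi=\gamma-Ae=(A_k-A)e+\zeta^k$. We will use
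$$G\le H\le\kappa G,\qquad|e|\le\kappa\sqrt G,\qquad|\xi|\le|A^{-1/2}\xi|\le t\sqrt G,\qquad\nu\le\nu\sqrt{H/G}\le t. \tag{A.11}$$
All remainder estimates below assume $t\le c_1$, with $c_1$ small. The vector $\mu_k$ is defined and bounded without this restriction.

*The direction.* Let $\hat d=d+Ae/G$. By Lemma 1, $Q^-(e,\hat d)=Q_{k-1}$, and (3.6) holds at both $(e,d)$ and $(e,\hat d)$. Write $d'=\hat d+f$. Taylor expansion of $\gamma/|\gamma|^2$ at $Ae$ gives
$$f=f_1+O(t^2/\sqrt G),\qquad f_1=\frac1G\Big(\xi-\frac{2e^TA\xi}GAe\Big),\qquad|f_1|\le t/\sqrt G.$$
The three components of $Q^-(e,\hat d+f)-Q^-(e,\hat d)$ are
$$2f^TAe,\qquad2Gf^TA\hat d-f^TA^2e+Gf^TAf,$$
$$\kappa^{-1}\big[2Hf^T\hat d-(2\hat m_1-1)f^Te-2\hat m_0f^TAe+H|f|^2-2(f^TAe)(f^Te)\big].$$
By (3.6) and (A.11), we have $G|A\hat d|\le2\sqrt G$, $H|\hat d|\le2\kappa\sqrt G$ and $|\hat m_0|\le2\kappa$. The terms linear in $f$ are therefore $O(\sqrt G|f|)$, and the quadratic terms are $O(G|f|^2)$.

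Let $\tilde\mu$ be the linear part evaluated at $f_1$. Then $|\tilde\mu|\le Ct$ and
$$Q^-(e,d')=Q_{k-1}+\tilde\mu+O(t^2). \tag{A.12}$$
In particular, $|Q^-(e,d')-Q_0|\le1/2$. Hence $d'\ne0$, and (3.6) holds at $(e,d')$.

*The step length.* We have $e'=e-(1+\theta)d'/D'$, where $D'=d'^TAd'$ and $1+\theta=D'/(d'^TA_kd')$. Thus $|\theta|\le2\nu$. By (3.6), both $F(\hat d)$ and $F(d')$ are $O(1)$.

The quotients $|Ad|^2/D$, $P/(\kappa D)$ and $d^T(A_k-A)d/D$ are Rayleigh quotients at $A^{1/2}d$. Their matrices have norms at most $1$, $1$ and $\nu$. When $\hat d$ is replaced by $d'$, each changes by at most its matrix norm times $4|A^{1/2}f|/\sqrt{\hat D}$. This factor is $O(t\sqrt{H/G})$, because $H\hat D\ge\hat m_1^2\ge(7/8)^2$. The quantities $m_2$ and $m_0/\kappa$ change by $O(t)$.

Put $\hat\theta=-\hat d^T(A_k-A)\hat d/\hat D$, so that $|\hat\theta|\le\nu$. The last inequality in (A.11) now gives
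$$\theta=\hat\theta+O(t^2),\qquad\theta F(d')=\hat\theta F(\hat d)+O(t^2).$$
By (A.10) and (A.12), estimate (3.7) holds with $\mu_k=\tilde\mu+\hat\theta F(\hat d)$. This vector is linear in $(A_k-A,\zeta^k)$, with coefficients determined by the earlier sample sets. Its conditional mean is therefore zero.

*The inequalities (3.8).* The third inequality is (3.6) at $(e,d')$. For the first, (A.9) and $2d'^TAe-1\ge1/2$ give $H-H'\ge c/D'\ge cG/4$.

Next, $|d^TAe|\le1/8$ and $|d^T\xi|\le t\sqrt{GD}\le2t$. Hence $1+2d^T\gamma\ge1/2$. The remaining two inequalities follow from $|\gamma|\le(1+t)\sqrt G$ and
$$P'-P=\frac{1+2d^T\gamma}{|\gamma|^2},\qquad J_k(u^{k-1})-J_k(u^k)=\frac{1+2d^T\gamma}{d'^TA_kd'}.\qquad∎$$

**Proof of Theorem 2.**

Consider the run without resets. Let $T$ be the first $k\ge1$ at which $t_k>c_1$, or $H_k\le\varepsilon$, or $|Q_k-Q_0|>1/4$. For $n<T$, the inequalities (3.8) hold for all $k\le n$, and
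$$S_n:=\sum_{k\le n}\Big(1-\frac{H_k}{H_{k-1}}\Big)\le\ln\frac{H_0}{H_n}\le\ell-1.$$
The first inequality in (3.8) gives $\sum_{k\le n}G_{k-1}/H_{k-1}\le C\ell$. The second and third, with summation by parts, give
$$c\sum_{k\le n}\frac{H_{k-1}}{G_{k-1}}\le\sum_{k\le n}H_{k-1}(P_k-P_{k-1})=H_nP_n+\sum_{k\le n}(H_{k-1}-H_k)P_k\le4\kappa(1+S_n).$$
By the Cauchy–Schwarz inequality, $n^2\le C\kappa\ell^2$. Since $H_{T-1}/G_{T-1}\le\kappa$, every run satisfies
$$T\le C\sqrt\kappa\,\ell,\qquad\sum_{k\le T}H_{k-1}/G_{k-1}\le C\kappa\ell. \tag{A.13}$$

The event $\{k\le T\}$ is determined by the first $k-1$ sample sets. On it we have $H_{k-1}>\varepsilon$, so the conditional mean of $t_k^2$ is at most $2(\sigma^2+\tau^2/\varepsilon)H_{k-1}/G_{k-1}$. Put $q=(\sigma^2+\tau^2/\varepsilon)\kappa\ell$. By (A.13) and the orthogonality of martingale differences,
$$\mathbf E\sum_{k\le T}t_k^2\le Cq,\qquad\mathbf E\Big|\sum_{k\le T}\mu_k\Big|^2\le Cq.$$
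By Markov's inequality, except with probability $Cq$, both random quantities are below an absolute constant small enough that $t_T\le c_1$ and, by (3.7), $|Q_T-Q_0|\le1/4$. The definition of $T$ then forces $H_T\le\varepsilon$.

On this event, (3.8) holds for all $k\le T$. Hence the errors decrease strictly, and the safeguard would not have been triggered. ∎

**Proof of Theorem 3.**

Divide the iterations into periods of length $n_0$, each beginning with a scheduled reset. Condition on the past, and apply Theorem 2 to a period with $\tau=0$ and $\ell=2$. If $C_2$ is large and $c_2$ is small, then with conditional probability at least $1/2$, some iterate in the period has $\ln H$ at least 1 below its starting value. Let $B_j$ indicate this event in period $j$, with $B_j=1$ if the error is already zero.

Since $g\in\mathbf V$, we have $\lambda_{\min}(W_k)H(u)\le J_k(u)\le\lambda_{\max}(W_k)H(u)$ for $u\in\mathbf V$. The safeguard therefore ensures $H_k\le\mathrm{cond}(W_k)H_{k-1}$ at every iteration. It follows that
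$$\ln H_k\le\ln H_0-\sum_{j\le k/n_0}B_j+\sum_{i\le k}\ln\mathrm{cond}(W_i).$$
Apply the strong law for bounded martingale differences to the first sum, and the usual strong law to the second. Almost surely,
$$\limsup_{k\to\infty}\frac{\ln H_k}k\le-\frac1{2n_0}+\sigma\le-\frac1{4n_0},$$
provided that $c_2$ is small enough. ∎
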